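\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mmse}{\mathrm{mmse}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Shuffled total least squares:\\ the exact minimax constant in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two noisy copies of an unknown isotropic $n\times p$ design are observed, the second after an unknown permutation and linear map. Wang and Sussman bounded the normalized Procrustes quadratic loss of a permutation estimate in this model and left the minimax risk open. We find the best possible bound proportional to the noise variance $\sigma^2$, including its constant. We assume $1\ll p\ll\sqrt n$, a well-conditioned map, and Gaussian noise whose variance is known and at least inverse polynomial in $n$. Let $r=\sqrt{1-n^{-2/p}}$. When the lower bound on the singular values of the map is one, the minimax risk is at most $(2+o(1))\,r(1+r)\,\sigma^2$, with equality whenever $r(1+\sigma^2)\le1$. We give the formula for any other fixed lower bound as well. The proof combines a Gaussian extremal inequality with a reduction from worst-case designs to independent rows. The estimator is not computationally efficient.
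\end{abstract}

\section{Introduction}\label{s:intro}

Keypoints in two images, or embeddings of the same users computed from two networks, form two point clouds that describe the same objects. Usually both clouds are noisy, they use different coordinates, and their rows come in different orders. Wang and Sussman \cite{WS22} proposed the shuffled total least squares model for such data:
\begin{equation}\label{eq:model}
Y_1=X+E_1,\qquad Y_2=\Pi^*XR+E_2 .
\end{equation}
The design $X\in\R^{n\times p}$, the coefficient matrix $R\in\R^{p\times p}$ and the permutation matrix $\Pi^*$ are fixed and unknown.

Rows of $X$ may be close or equal, so one cannot always find the right partner of a row. One can still ask for a partner with a nearby latent position. Wang and Sussman measure this by a Procrustes quadratic loss, and they bound the loss of the total least squares (TLS) estimator with no assumption on the separation or distribution of the rows. They suggest that their bound is close to minimax, but give no lower bound.

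The difficulty in finding the best such bound is to identify the worst design. Distant rows are not confused, and confusing very close rows costs little. In between lie clusters, lattices, dense packings and hierarchies of these. We show that, in growing dimension, none of them is asymptotically worse than a Gaussian cloud scaled to sit exactly at its matching threshold.

\subsection{Contributions}

Suppose that $X^TX=nI_p$, that the singular values of $R$ lie in a fixed interval $[s,S]\subset(0,\infty)$, and that the noise entries are independent $N(0,\sigma^2)$, with $\sigma$ known and at least inverse polynomial in $n$. Let $p\to\infty$ with $p=o(\sqrt n)$. Put
\begin{equation}\label{eq:r}
r=\sqrt{1-n^{-2/p}},\qquad v_1=\sigma^2,\qquad v_2=\sigma^2/s^2,
\end{equation}
and
\begin{equation}\label{eq:Psi}
\Psi=\Psi(r;v_1,v_2)=r^2(v_1+v_2)+r\sqrt{4v_1v_2+r^2(v_1-v_2)^2}.
\end{equation}
We prove that no estimator has worst-case risk below $(1-o(1))\Psi$ when $r^2(1+v_1)(1+v_2)\le1$. We also prove, without this last condition, that risk $(1+o(1))\Psi$ is attainable.

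For $s=1$ the bound stated in \cite{WS22} is $(1+o(1))(32S\sqrt{2p}+4)\sigma^2$, whereas $\Psi=2r(1+r)\sigma^2$. So an optimal estimator does not incur their first term at all. The constant $4$ in their second term is exactly optimal when $p\ll\log n$, and otherwise it should be replaced by $2r(1+r)$.

\subsection{Organization}

Section~\ref{s:background} reviews earlier work and Section~\ref{s:problem} gives the assumptions and the loss. Section~\ref{s:main} states and interprets the theorem, Section~\ref{s:methods} describes the estimator, and Section~\ref{s:disc} lists what remains open. The theorem is proved in Appendix~\ref{app:proof} using four lemmas from Appendix~\ref{app:lemmas}.

\section{Background and Related Work}\label{s:background}

We write $\cP_n$ for the $n\times n$ permutation matrices and $\mathcal O(p)$ for the orthogonal group. The Euclidean norm is $|\cdot|$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $Z$, with any decoration, denotes an independent array of standard Gaussians. Logarithms are natural. The constants $c,C>0$ may change from line to line. They depend only on $s$, $S$, the exponent $a$ of Assumption~\ref{a:scale}, and any parameter shown in a subscript.

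\subsection{Latent permutation estimation}

For fixed designs, Collier and Dalalyan \cite{CD16} found the order of the row separation needed for exact recovery when $R=I$. Pananjady, Wainwright and Courtade \cite{PWC17} studied minimax prediction rates when $X$ is observed without noise. These results concern other criteria and do not give sharp constants.

Sharp results are available when the rows are independent with a known law. Almost exact matching is then governed by whether the mutual information between the two observations of a row exceeds $\log n$ \cite{DCK19,SGE19,KNW22,WWXY22,WH26}. Gaussian designs with an unknown rotation are studied in \cite{WWXY22,EGMM24,NSX26}. In particular, Even et al.\ \cite{EGMM24} give sufficient conditions for a small quadratic transport loss.

The work closest to our lower bound is that of Wee, Yang, Fan and Mao \cite{WYFM26}. For Gaussian designs with $p\gg\log n$, they show that below the matching threshold the matched cloud cannot be estimated nontrivially in Euclidean distance. This is the phenomenon behind the case $r\to0$ of our lower bound. When $p=O(\log n)$, nontrivial estimation is possible below the threshold, and the loss has to be computed. Our argument adds auxiliary observations and compares with a product law, a device that also appears in a converse of Wang and Hu \cite{WH26}. We know of no earlier result that identifies a least favorable design or the minimax constant over this range of dimensions, even when $R$ is known.

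\subsection{Gaussian extremal inequalities}

Our theorem has the form of Pinsker's \cite{Pin80}: a Gaussian prior is asymptotically least favorable. The reason is different, since the constraint that matters here is on the information shared by two noisy copies of a row. The required inequality is Lemma~\ref{lem:extremal}. Its proof uses the I--MMSE identity \cite{GSV05} and an operator comparison in the spirit of the single-crossing property of \cite{GWSV11}. Zou, Chen, \"Ozg\"ur and Wang \cite{ZCOW26} recently proved a related Gaussian extremal inequality for self-couplings. They prescribe the covariance and optimize over couplings. In Lemma~\ref{lem:extremal} the coupling is dictated by two Gaussian channels and there is no moment constraint.

We also borrow three standard devices. Conditioning on a few rows makes the others nearly independent \cite{RT12}. Likelihood weights on a random sample reproduce a channel \cite{SCP16}. Adding and subtracting noise splits a Gaussian observation into two independent ones \cite{Nem00}.

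\section{Problem Setting and Evaluation Criteria}\label{s:problem}

\subsection{Problem setting}

\begin{assumption}[Latent design matrix]\label{a:X}
$X^TX=nI_p$.
\end{assumption}
\begin{assumption}[Coefficient matrix]\label{a:R}
The singular values of $R$ lie in $[s,S]$, where $0<s\le S<\infty$ are fixed and known.
\end{assumption}
\begin{assumption}[Noise variables]\label{a:E}
$E_1=\sigma Z_1$ and $E_2=\sigma Z_2$, with $\sigma$ known.
\end{assumption}
\begin{assumption}[Scaling]\label{a:scale}
As $n\to\infty$, we have $p\to\infty$, $p=o(\sqrt n)$, and $\sigma\ge n^{-a}$ for a fixed $a>0$.
\end{assumption}

Assumption~\ref{a:X} is the condition number assumption of \cite{WS22}, scaled so that their signal-to-noise ratio is $1/\sigma^2$. They allow the noise rows to have a general covariance $\Sigma$. Our upper bound extends to any known $\Sigma\preceq\sigma^2I_p$, because one can add noise to make it isotropic. The dimension may grow arbitrarily slowly.

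\subsection{Evaluation metric}

We use the normalized Procrustes quadratic loss of \cite{WS22} and its minimax risk,
\[
L(\Pi)=\frac1{np}\min_{Q\in\mathcal O(p)}\|\Pi^*X-\Pi XQ\|_F^2,
\qquad
\cR=\inf_{\hat\Pi}\ \sup_{X,R,\Pi^*}\ \E L(\hat\Pi).
\]
The infimum is over possibly randomized estimators with values in $\cP_n$. The supremum is over the parameters allowed by Assumptions~\ref{a:X} and \ref{a:R}. Averaging over $Q=\pm I_p$ shows that $L\le2$.

\section{Main Results}\label{s:main}

\begin{thm}\label{thm:main}
Consider model \eqref{eq:model} under Assumptions \ref{a:X}--\ref{a:scale}, with $r,v_1,v_2,\Psi$ given by \eqref{eq:r} and \eqref{eq:Psi}.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:threshold}
r^2(1+v_1)(1+v_2)\le1 .
\end{equation}
For every $\epsilon>0$ there are priors on $(X,\Pi^*)$, with $R=sI_p$ known, under which every estimator has $L(\hat\Pi)\ge(1-\epsilon)\Psi$ with probability tending to one.
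\item[(b)] Whether or not \eqref{eq:threshold} holds, $\cR\le(1+o(1))\Psi$.
\end{enumerate}
In particular, $\cR=(1+o(1))\Psi$ under \eqref{eq:threshold}.
\end{thm}

We explain where the formula comes from, then look at its limiting cases, and finally compare it with the earlier bound.

Let the rows be independent $N(0,tI_p)$ vectors, observed with noise variances $v_1$ and $v_2$. The two observations of a row have correlation $t/\sqrt{(t+v_1)(t+v_2)}$ in each coordinate. Their mutual information equals $\log n$ exactly when this correlation equals $r$. Call the corresponding variance $t_*$. Solving the quadratic equation gives
\begin{equation}\label{eq:tstar}
t_*^2=r^2(t_*+v_1)(t_*+v_2),\qquad \Psi=2t_*(1-r^2).
\end{equation}
Just below $t_*$, each row has many false partners that look as good as its true one. The latent position of such a partner has correlation about $r^2$ with that of the row, which gives the loss $\Psi$. Condition \eqref{eq:threshold} says that $t_*\le1$, so that this cloud fits within Assumption~\ref{a:X}.

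For $s=1$ the constant $\Psi/\sigma^2=2r(1+r)$ takes the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$(\log n)/p$ & $0.01$ & $0.1$ & $0.5$ & $1$ & $\to\infty$\\ \hline
$\Psi/\sigma^2$ & $0.32$ & $1.21$ & $2.85$ & $3.59$ & $4$
\end{tabular}
\end{center}
For general $s$ and $p\ll\log n$, we have $\Psi\sim2\sigma^2(1+s^{-2})$. In this case \eqref{eq:threshold} asks that $v_1+v_2$ be at most about $n^{-2/p}$. For $p\gg\log n$ the theorem covers every noise level allowed by Assumption~\ref{a:scale}:
\[
\cR=(2+o(1))\min\Big\{1,\ \frac{\sigma^2}{s}\sqrt{\frac{2\log n}{p}}\Big\}.
\]
Indeed, $\Psi=2(1-r^2)\to2$ when \eqref{eq:threshold} is an equality, and $\cR$ is nondecreasing in $\sigma$ and at most $2$. Thus the two noise variances enter through their sum in low dimension and through their geometric mean in high dimension.

For $s\le1\le S$, Theorem 1 of \cite{WS22} states that the loss of the TLS estimator is, with high probability, at most\footnote{The last step of their proof bounds $\sqrt{\lambda_1(\Sigma)}$ by $\lambda_1(\Sigma)$. For $\sigma<1$ that proof therefore gives $\sigma$ in place of $\sigma^2$ in the first term. We compare with the stronger, stated form.}
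\[
(1+o(1))\big(32S\sqrt{2p}+4\big)\frac{\sigma^2}{s^2}.
\]
Since $\Psi\le4\sigma^2/s^2$, part (b) removes the first term and all dependence on $S$. Part (a) holds in probability, so it also limits high-probability bounds. No bound of the form $C_{n,p}\,\sigma^2$, for any estimator, can have $C_{n,p}$ asymptotically below $\Psi(r;1,s^{-2})$.

\section{Methods}\label{s:methods}

The estimator builds a list $\cL\subset\cP_n$ and then selects from it. For the selection, let $\hat\Omega=Y_2^TY_2/n-\sigma^2I_p$, which estimates $R^TR$. Put $\hat H=\hat\Omega^{-1/2}$ if $\hat\Omega\succeq s^2I_p/2$, and $\hat H=I_p$ otherwise. Then choose
\begin{equation}\label{eq:select}
\hat\Pi_{\cL}\in\argmax_{\Pi\in\cL}\ \|(\Pi Y_1)^TY_2\hat H\|_* .
\end{equation}
When $p\gg\log n$, the choice $\cL=\cP_n$ already attains $\Psi$.

When $p=O(\log n)$, we split the data into two independent copies. The first has almost the original noise level and is used to build a list of $e^{o(np)}$ permutations. The second is much noisier, but it suffices for selection from a list of that size.

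A list of size $e^{o(np)}$ amounts to a message of $o(np)$ bits from someone who knows the parameters, because we can try every message. Such a message can give $R$ approximately, place each row in a bounded cell, reveal a small training sample, and divide the other rows into blocks. Under any prior, the rows of a block are then nearly independent with a known law. Rows whose two observations share enough information are matched exactly. The rest are matched at random with likelihood weights, and the extremal inequality bounds their loss. The minimax theorem turns this into one rule for all designs. That step is not constructive, so we report no simulations.

\section{Discussion}\label{s:disc}

We have found the best constant in a bound of the Procrustes loss by the noise variance when $1\ll p\ll\sqrt n$. Several questions remain.

For $p=O(\log n)$ and noise too large for \eqref{eq:threshold}, we prove only the upper bound. The limited energy of the design then constrains the least favorable prior. We also do not determine the constant for fixed $p$, where the information density of a row does not concentrate.

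The upper bound uses the noise covariance to split the data, and we have not addressed an unknown covariance. Finally, part (a) applies to the TLS estimator, but part (b) uses a different one. We do not know whether TLS, or any efficient method, attains $\Psi$ when $p$ is comparable to $\log n$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For the lower bound, we show that an estimator beating $\Psi$ would give a very reliable test of dependence between two shuffled Gaussian clouds, and that no such test exists. For the upper bound, we combine the list of Lemma~\ref{lem:list} with the selection bound of Lemma~\ref{lem:select}.

Assumption~\ref{a:scale} and the relation $r^2\asymp\min\{1,(\log n)/p\}$ give
\begin{equation}\label{eq:scales}
pr^2\to\infty,\qquad p^2\log n=o(npr^2),\qquad 1-r^2=n^{-o(1)}.
\end{equation}
From \eqref{eq:Psi}, $\Psi$ is homogeneous of degree one in $(v_1,v_2)$, and $2r\sigma^2/s\le\Psi\le Cr\sigma^2$.

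We use Gaussian concentration and the usual bounds on singular values of Gaussian matrices \cite{Ver18}, together with three other standard facts.
\begin{enumerate}
\item[(F1)] The cosine of the angle between two independent standard Gaussian vectors in $\R^N$ exceeds $u\in[0,1)$ with probability at most $(1-u^2)^{(N-1)/2}$.
\item[(F2)] For $w\in\R^N$, the variable $|w+Z|^2$ is stochastically increasing in $|w|$. It falls more than $2\sqrt{x(N+2|w|^2)}$ below its mean with probability at most $e^{-x}$ \cite{Bir01}.
\item[(F3)] For laws $P,P_0$ and an event $\mathcal E$, we have $P(\mathcal E)\log(1/P_0(\mathcal E))\le \mathrm{KL}(P\|P_0)+\log2$.
\end{enumerate}

\subsection{The lower bound}

Fix $\delta\in(0,1/6)$, and put $t=t_*/(1+\delta)$, $m=n-p$ and $N=mp$. Let $X_0\in\R^{m\times p}$ have independent $N(0,t)$ entries, let $\Pi_0$ be independent and uniform on $\cP_m$, and put $U=\Pi_0X_0$. By \eqref{eq:threshold}, $t\le1/(1+\delta)$, so $X_0^TX_0\preceq nI_p$ with probability tending to one. On that event let $B=(nI_p-X_0^TX_0)^{1/2}$, and otherwise let $B=0$. Set
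\[
X=\begin{bmatrix}X_0\\ B\end{bmatrix},\qquad
\Pi^*=\begin{bmatrix}\Pi_0&0\\0&I_p\end{bmatrix},\qquad R=sI_p .
\]
The prior is this law conditioned on $X_0^TX_0\preceq nI_p$, so it satisfies Assumption~\ref{a:X}. The conditioning changes probabilities by $o(1)$, and we work with the unconditioned law $P$. The data are equivalent to
\[
Y=X_0+\sqrt{v_1}Z,\qquad Y'=U+\sqrt{v_2}Z',
\]
together with two noisy copies of $B$. Fix an estimator $\hat\Pi$.

\paragraph{Step 1: removing $B$ and the rotation.}
Take an $n^{-a-1}$-net of the Frobenius ball of radius $\sqrt{np}$ in $\R^{p\times p}$, and a $1/n$-net $\mathcal Q\subset\mathcal O(p)$ in operator norm. Both can be chosen with $e^{O(p^2\log n)}$ elements. For each point of the first net, run $\hat\Pi$ on $Y$, $Y'$ and simulated noisy copies of that point. For the point nearest to $B$, the conditional law of the output given $(X_0,\Pi_0,Y,Y')$ is within $O(1/n)$ in total variation of that of the real output.

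Turn each output into an element of $\cP_m$ by keeping the pairs within the first $m$ rows and re-pairing the at most $p$ rows left over. With probability $1-o(1)$, this adds at most $Ctp(p+\log n)$ to the squared error. Moving $Q$ to $\mathcal Q$ changes the root of the squared error by at most $\|X_0\|_F/n$. Both changes are negligible, since $N\Psi=tN n^{-o(1)}$ by \eqref{eq:tstar} and \eqref{eq:scales}.

We obtain a family $\mathcal F$ of $e^{O(p^2\log n)}$ isometries $g:M\mapsto\Pi MQ$ with $(\Pi,Q)\in\cP_m\times\mathcal Q$. It depends only on $(Y,Y')$ and independent randomness, and
\begin{equation}\label{eq:toF}
P\{L(\hat\Pi)\le(1-6\delta)\Psi\}\le
P\Big\{\min_{g\in\mathcal F}\|U-gX_0\|_F^2\le(1-5\delta)N\Psi\Big\}+o(1).
\end{equation}

\paragraph{Step 2: a test.}
Introduce further observations $\tilde Y=X_0+\sqrt{v_1/\delta}\,\tilde Z$ and $\tilde Y'=U+\sqrt{v_2/\delta}\,\tilde Z'$. Put $\omega_0=(v_1+v_2)/\delta$, $G=Y/\sqrt{t+v_1}$ and $G'=Y'/\sqrt{t+v_2}$. Let $\mathcal E$ be the event that $\|G\|_F$ and $\|G'\|_F$ are within $N^{1/4}$ of $\sqrt N$ and that some $g\in\mathcal F$ satisfies
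\begin{equation}\label{eq:test}
\|\tilde Y'-g\tilde Y\|_F^2\le N\omega_0+(1-4\delta)N\Psi .
\end{equation}
On the event on the right of \eqref{eq:toF}, take the minimizing $g$, which is independent of the new noise. The left side of \eqref{eq:test} then has conditional mean $N\omega_0+\|U-gX_0\|_F^2$ and standard deviation at most $C_\delta\sigma^2\sqrt N=o(N\Psi)$. Hence \eqref{eq:toF} is at most $P(\mathcal E)+o(1)$.

\paragraph{Step 3: the test under independence.}
Let $P_0$ be the law under which $U$ is an independent copy of $X_0$. Define $\bar r>r$ by $1-\bar r^2=(1-\delta)(1-r^2)$. By (F1) and a union bound over $\cP_m\times\mathcal Q$, we have
\[
\langle G',gG\rangle\le\bar r\,\|G\|_F\|G'\|_F\quad\text{for all }g,
\]
except with $P_0$-probability at most
\[
n^m|\mathcal Q|(1-\bar r^2)^{(N-1)/2}=n^{1/p}|\mathcal Q|(1-\delta)^{(N-1)/2}\le e^{-c_\delta N}.
\]
Condition on $(Y,Y',\mathcal F)$, and suppose that this inequality and the norm conditions in $\mathcal E$ hold. Let $\rho_k=t/(t+v_k)$, so that $\sqrt{\rho_1\rho_2}\le r\le\bar r$. For each $g$, the matrix $\tilde Y'-g\tilde Y$ is Gaussian with mean $w$ and covariance $\omega I_N$, where
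\[
w=\sqrt{t\rho_2}\,G'-\sqrt{t\rho_1}\,gG,\qquad \omega=\omega_0+t(2-\rho_1-\rho_2)\le C_\delta\sigma^2 .
\]
We have $\|w\|_F^2\ge Nt(\rho_1+\rho_2-2\bar r^2)-CtN^{3/4}$. Since $2t(1-\bar r^2)=\frac{1-\delta}{1+\delta}\Psi$ and $tN^{3/4}=o(N\Psi)$, for large $n$
\[
\|w\|_F^2+N\omega\ge N\omega_0+(1-3\delta)N\Psi .
\]
This remains true if $\|w\|_F^2$ is replaced by $\min\{\|w\|_F^2,N\Psi\}$. By (F2), \eqref{eq:test} therefore has conditional probability at most $\exp(-c_\delta N\Psi^2/\sigma^4)$. A union bound over $\mathcal F$, with \eqref{eq:scales}, gives
\begin{equation}\label{eq:null}
P_0(\mathcal E)\le e^{-c_\delta Nr^2}.
\end{equation}

\paragraph{Step 4: the two laws are close.}
The likelihood ratio of $(Y,\tilde Y,Y',\tilde Y')$ under $P$ against $P_0$ is $\mathrm{per}(J)/m!$. Here $\mathrm{per}$ is the permanent, and $J_{ij}$ is the ratio of the joint density of a true pair to the product of its marginals, evaluated at row $i$ of $(Y,\tilde Y)$ and row $j$ of $(Y',\tilde Y')$.

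The extra observations reduce the noise variances to $v_k/(1+\delta)$. By sufficiency and \eqref{eq:tstar}, $J_{ij}$ is thus the density ratio for $p$ independent Gaussian pairs with correlation $r$. Relabel the rows so that the true pairs are on the diagonal. Then $\log J_{11}$ has mean $-\frac p2\log(1-r^2)=\log n$ and variance $pr^2$. For $j\ne1$, $J_{1j}$ has conditional mean one given the first pair. Using $\mathrm{per}(J)\le\prod_i\sum_jJ_{ij}$, the bound $m!\ge(m/e)^m$ and Jensen's inequality, the laws of the observations satisfy
\[
\mathrm{KL}(P\|P_0)\le m\big(1+\E\log(1+J_{11}/m)\big)\le m(3+r\sqrt p)=o(Nr^2).
\]
Together with \eqref{eq:null} and (F3), this gives $P(\mathcal E)\to0$, uniformly in the estimator. So $L(\hat\Pi)>(1-6\delta)\Psi$ with probability tending to one, which proves (a).

\subsection{The upper bound}

Since $L\le2$, we may assume $\Psi\le2$, and hence $\sigma^2\le s/r$. By passing to subsequences, we may assume that $r$ either tends to zero or is bounded below.

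If $r\to0$, apply Lemma~\ref{lem:select} with $\cL=\cP_n$ and $\alpha=\sqrt{2(\log n)/p}\sim r$. The risk is at most $(2+o(1))r\sigma^2/s\le(1+o(1))\Psi$.

If $r$ is bounded below, fix $\delta\in(0,1)$. For $k=1,2$ form
\[
Y_k^{+}=Y_k+\sigma\sqrt\delta\,Z_k',\qquad Y_k^{-}=Y_k-\sigma Z_k'/\sqrt\delta .
\]
These are two independent instances of \eqref{eq:model}, with noise variances $(1+\delta)\sigma^2$ and $(1+1/\delta)\sigma^2$. Build the list of Lemma~\ref{lem:list} from the first, with $\alpha=\delta^2$, and select from it by \eqref{eq:select} using the second. Applying Lemma~\ref{lem:select} conditionally on the list, the risk is at most
\[
(1+C\delta+o(1))\Big((1+\delta)\Psi+o(\sigma^2)+2\delta(1+\delta)\sigma^2/s\Big).
\]
Here $\Psi\asymp\sigma^2$, so letting $\delta\to0$ proves (b). \qed

\section{Technical Lemmas}\label{app:lemmas}

In the first lemma $X$, $Y$ and $Y'$ are single vectors.

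\begin{lemma}[Gaussian extremal inequality]\label{lem:extremal}
Let $v_1,v_2>0$ and $r\in(0,1)$. Let $X\in\R^p$ have a finitely supported law $\mu$, and put $Y=X+\sqrt{v_1}Z$ and $Y'=X+\sqrt{v_2}Z'$. Given $(Y,Y')$, draw $\xi$ from the posterior of $X$ given $Y$ alone, and independently draw $\xi'$ from the posterior of $X$ given $Y'$ alone. Then
\[
I(Y;Y')\le-\frac p2\log(1-r^2)\quad\Longrightarrow\quad \E|\xi-\xi'|^2\le p\,\Psi(r;v_1,v_2).
\]
\end{lemma}

For $X\sim N(0,t_*I_p)$ both inequalities are equalities.

\begin{proof}
By symmetry and scaling, take $v_2=1$ and $v_1=1/k$ with $k\ge1$.

\emph{An operator comparison.} For $u>0$ let $Y_u=X+Z/\sqrt u$. On the finite-dimensional space $L^2(\mu;\R^p)$ define
\[
(T_u\psi)(X)=\E\big[\,\E[\psi(X)\mid Y_u]\bigm| X\big].
\]
Thus $T_u=D^*D$, where $D\psi=\E[\psi(X)\mid Y_u]$ and $D^*h=\E[h(Y_u)\mid X]$. The map $D$ is a contraction. It is injective because distinct translates of a Gaussian density are linearly independent. So $\Gamma_u=u(T_u^{-1}-I)$ is well defined and positive semidefinite. The least-norm solution of $D^*h=\psi$ has squared norm $\langle\psi,T_u^{-1}\psi\rangle$, and therefore
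\begin{equation}\label{eq:var}
\langle\psi,\Gamma_u\psi\rangle=u\min\big\{\E|h(Y_u)-\psi(X)|^2:\ \E[h(Y_u)\mid X]=\psi(X)\big\}.
\end{equation}
For $u'>u$, realize $Y_u$ as $Y_{u'}$ plus independent noise. If $h$ is feasible at $u$, then $\E[h(Y_u)\mid Y_{u'}]$ is feasible at $u'$. Given $X$, the two noises have correlation $\sqrt{u/u'}$. By the Hermite expansion, this averaging multiplies the conditional variance by at most $u/u'$. Hence $\Gamma_{u'}\preceq\Gamma_u$.

Write $\Gamma=\Gamma_1$. Since $T_u=u(u+\Gamma_u)^{-1}$ and inversion reverses the semidefinite order,
\begin{equation}\label{eq:compare}
I-T_u\succeq\Gamma(u+\Gamma)^{-1}\ \ (u\le1),\qquad
I-T_u\preceq\Gamma(u+\Gamma)^{-1}\ \ (u\ge1).
\end{equation}

\emph{A spectral measure.} Let $x\in L^2(\mu;\R^p)$ be the identity function. Taking $h(y)=y$ in \eqref{eq:var} gives $\langle x,\Gamma x\rangle\le p$. Decompose $x=\sum_jx_j$ orthogonally, with $\Gamma x_j=\beta_jx_j$. Let $\eta$ be the probability measure on $[0,1)$ that puts mass $\beta_j\|x_j\|^2/p$ at $1/(1+\beta_j)$ for each $\beta_j>0$, and the remaining mass at $0$. For every polynomial $\phi$,
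\begin{equation}\label{eq:spectral}
\big\langle\phi(T_1)x,\ \Gamma(u+\Gamma)^{-1}\phi(T_1)x\big\rangle
=p\int\frac{\lambda\,\phi(\lambda)^2}{1+(u-1)\lambda}\,\eta(d\lambda).
\end{equation}
Put
\[
\kappa=k-1,\qquad \ell(\lambda)=\frac{k\lambda}{1+\kappa\lambda},\qquad q(\lambda)=\lambda\ell(\lambda),\qquad \rho=\frac{t_*}{1+t_*}.
\]
By \eqref{eq:tstar}, $q(\rho)=r^2$ and $\Psi/2=\rho+r^2/k$.

\emph{The information.} Let $\mmse(u)=\E|X-\E[X\mid Y_u]|^2=\langle x,(I-T_u)x\rangle$. The I--MMSE identity \cite{GSV05} states that $I(X;Y_u)=\frac12\int_0^u\mmse$. The pair $(Y,Y')$ has a sufficient statistic distributed as $Y_{k+1}$. By \eqref{eq:compare} and \eqref{eq:spectral},
\begin{align*}
I(Y;Y')&=I(X;Y)+I(X;Y')-I(X;Y,Y')\\
&=\frac12\int_0^1\big(\mmse(u)-\mmse(k+u)\big)\,du\ \ge\ -\frac p2\int\log(1-q)\,d\eta .
\end{align*}
The hypothesis thus gives $\int\log\frac{1-r^2}{1-q}\,d\eta\le0$. For $y_0,y\in(0,1]$ we have $y_0\log(y_0/y)\ge(y_0-y)+\frac12(y_0-y)^2$. Taking $y_0=1-r^2$ and $y=1-q$, we get
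\begin{equation}\label{eq:constraint}
\int\Big[(q-r^2)+\tfrac12(q-r^2)^2\Big]d\eta\le0 .
\end{equation}
In particular, $\int q\,d\eta\le r^2$.

\emph{The loss.} Since $Y$ and $Y'$ are independent given $X$, we have $\E\langle\xi,\xi'\rangle=\langle T_kx,T_1x\rangle$. So
\[
\tfrac12\E|\xi-\xi'|^2=\langle x,(I-T_1)x\rangle+\langle x,(I-T_k)T_1x\rangle .
\]
As $I-T_k\succeq0$, polarization bounds the last term by
\[
\frac1{4\rho}\big\langle(\rho+T_1)x,\ (I-T_k)(\rho+T_1)x\big\rangle .
\]
Put $z=k\rho$ and $f(\lambda)=\ell(\lambda)(\lambda-\rho)^2$. By \eqref{eq:compare}, \eqref{eq:spectral} and $(\lambda+\rho)^2=4\lambda\rho+(\lambda-\rho)^2$,
\begin{equation}\label{eq:lossbound}
\frac1{2p}\E|\xi-\xi'|^2\le\int\Big[\lambda+\frac{f}{4z}+\frac qk\Big]d\eta .
\end{equation}
It remains to prove that $\int[\lambda+f/(4z)]\,d\eta\le\rho$.

Let $d=q'(\rho)=z(2+\kappa\rho)/(1+\kappa\rho)^2$, and note that $d\le2\ell(\rho)$. Direct computation gives
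\[
\frac{q(\lambda)-r^2}{d}=\lambda-\rho+\frac{k(\lambda-\rho)^2}{(1+\kappa\lambda)\,z(2+\kappa\rho)}
\ \ge\ \lambda-\rho+\frac{f(\lambda)}{z(2+z)} .
\]
Because $\ell$ is increasing, $|q(\lambda)-q(\rho)|\ge\max\{\ell(\lambda),\ell(\rho)\}|\lambda-\rho|$. Hence $(q-r^2)^2/(2d)\ge f/4$. Dividing \eqref{eq:constraint} by $d$ now yields
\[
\int\Big[\lambda-\rho+\Big(\frac14+\frac1{z(2+z)}\Big)f\Big]d\eta\le0 .
\]
The coefficient of $f$ is at least $1/(4z)$: use its first term if $z\ge1$ and its second if $z<1$. So \eqref{eq:lossbound} is at most $\rho+r^2/k=\Psi/2$.
\end{proof}

\begin{lemma}[Lists for designs in a cube]\label{lem:cube}
Fix $v_1,v_2>0$ and a positive integer $K$. There is a sequence $\epsilon_p\to0$, depending only on these, with the following property for all large $p$, all $n\ge2$ and all $m\le n$. Some randomized rule maps $(Y,Y')$ to a nonempty list $\cL\subset\cP_m$ with $\log|\cL|\le\epsilon_pmp$, such that
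\[
\E\min_{\Pi\in\cL}\|\Pi^*X-\Pi X\|_F^2\le mp\big(\Psi(r;v_1,v_2)+\epsilon_p\big),\qquad r=\sqrt{1-n^{-2/p}},
\]
whenever $X\in[0,K]^{m\times p}$, $\Pi^*\in\cP_m$, $Y=X+\sqrt{v_1}Z$ and $Y'=\Pi^*X+\sqrt{v_2}Z'$.
\end{lemma}

\begin{proof}
In this proof, $o(\cdot)$ and $O(\cdot)$ refer to $p\to\infty$ and depend only on $K,v_1,v_2$. If $m\le p^4$, take $\cL=\cP_m$. Otherwise put $b=\lfloor m/p^3\rfloor$ and $\gamma=p^{2/3}$.

There are finitely many lists of the permitted size. The randomized rules therefore form a convex weak-$*$ compact set of bounded functions, on which each risk is affine and continuous. By the minimax theorem \cite{Sio58}, the least worst-case risk is attained and equals the supremum of the Bayes risks over finitely supported priors. So fix such a prior. By randomly reordering the rows of $Y$, we may assume that the latent rows $x_1,\dots,x_m$ are exchangeable.

We describe a message of $O(m\gamma)$ bits, which may depend on the parameters and the data, and a decoder that maps the message and the data to a permutation. The list consists of the decoder's outputs on all messages, with malformed messages sent to the identity. For the analysis, $y_i$ and $y_i'$ denote the two observations of $x_i$. The message attaches labels to the rows of each view in the order in which they are observed.

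\emph{Step 1: reduction to independent rows.} Round $x_i$ down to $x_i^\circ$ on the grid $p^{-1}\mathbb Z^p$. By exchangeability, the conditional entropies $h_j=H(x_{j+1}^\circ\mid x_1^\circ,\dots,x_j^\circ)$ are nonincreasing. They lie in $[0,p\log(Kp+1)]$. So some $j\in\{0,b,\dots,(p^2-1)b\}$ has
\[
h_j-h_{j+b}\le p^{-1}\log(Kp+1)=o(1).
\]
The message contains $T=(x_1^\circ,\dots,x_j^\circ)$, which takes $O(m\log p)$ bits. From the prior, the decoder computes the conditional law $\mu$ of $x_{j+1}^\circ$ given $T$. Divide the remaining indices into blocks of size $b$. At most $2m/p$ rows belong to no block.

Consider one block. Given $T$ and the earlier rounded rows of the block, the law of $x_i^\circ$ has expected divergence at most $h_j-h_{j+b}$ from $\mu$. Successive maximal couplings and Pinsker's inequality give vectors $\tilde x_i$ that are i.i.d.\ from $\mu$ given $T$, with $P(\tilde x_i\ne x_i^\circ)=o(1)$. Independently for each $i$, maximally couple $(y_i,y_i')$ with a pair $(\tilde y_i,\tilde y_i')$ of noisy observations of $\tilde x_i$. Call $i$ \emph{faithful} if $(\tilde x_i,\tilde y_i,\tilde y_i')=(x_i^\circ,y_i,y_i')$. Since $|x_i-x_i^\circ|\le p^{-1/2}$, each $i$ is faithful with probability $1-o(1)$. Given $T$, the triples $(\tilde x_i,\tilde y_i,\tilde y_i')$ of the block are i.i.d.

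\emph{Step 2: two types of rows.} Condition on $T$. Let $\nu$ be the density of $(\tilde y_i,\tilde y_i')$, with marginals $\nu_1$ and $\nu_2$. Put
\[
\imath(y,y')=\log\frac{\nu(y,y')}{\nu_1(y)\nu_2(y')},\qquad
\bar\imath(x)=\E[\imath(\tilde y_i,\tilde y_i')\mid\tilde x_i=x].
\]
Differentiating gives $v_1\nabla_y\imath=\E[\tilde x_i\mid y,y']-\E[\tilde x_i\mid y]$. The second moment of this vector is at most $\E|\tilde x_i-\tilde y_i|^2=pv_1$. The analogous bound holds in $y'$. The Gaussian Poincar\'e inequality, applied given $\tilde x_i$, yields
\begin{equation}\label{eq:poincare}
\E\big(\imath(\tilde y_i,\tilde y_i')-\bar\imath(\tilde x_i)\big)^2\le2p=o(\gamma^2).
\end{equation}
Let $A=\{x:\bar\imath(x)\le\log b-2\gamma\}$ and $\theta=\mu(A)$. For each row of each view, the message gives its block, whether it is faithful, and whether $\tilde x_i\in A$. This takes $O(m\log p)$ bits in all.

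\emph{Step 3: rows outside $A$.} By \eqref{eq:poincare}, the probability that $\tilde x_i\notin A$ and $\imath(\tilde y_i,\tilde y_i')<\log b-3\gamma$ is $o(1)$. For $l\ne i$ we have $\E e^{\imath(\tilde y_i,\tilde y_l')}=1$. So the number of $l\neq i$ in the block with $\imath(\tilde y_i,\tilde y_l')\ge\log b-3\gamma$ has mean at most $e^{3\gamma}$, and it exceeds $e^{4\gamma}$ with probability at most $e^{-\gamma}$.

For faithful $i$ with $\tilde x_i\notin A$, order the faithful second-view rows of the block by decreasing $\imath(y_i,\cdot)$. If the rank of $y_i'$ is at most $1+e^{4\gamma}$, the message gives this rank, and the decoder matches $i$ correctly. This takes $O(m\gamma)$ bits in all. In expectation, it leaves $o(b)$ rows outside $A$ unmatched in each block.

\emph{Step 4: rows in $A$.} If $\theta<1/p$, leave these rows unmatched. Otherwise let $\nu^A,\nu_1^A,\nu_2^A,\imath_A$ be defined as in Step 2 for the prior $\mu(\cdot\mid A)$, and let $P_A$ be the corresponding law of a true pair. Then
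\[
\imath_A=\imath+\log\frac{\nu^A}{\nu}+\log\frac{\nu_1}{\nu_1^A}+\log\frac{\nu_2}{\nu_2^A}.
\]
The second term is at most $\log(1/\theta)\le\log p$. Under $P_A$, each of the last two has nonpositive mean and exceeds $\log p$ with probability at most $1/p$. With \eqref{eq:poincare}, this gives
\begin{equation}\label{eq:infoA}
\E_A\imath_A\le\log b-2\gamma+\log p\le\log n,\qquad
\theta\,P_A(\imath_A>\log b-\gamma+3\log p)=o(1).
\end{equation}
Let $\zeta=p^4e^{-\gamma}=o(1)$. For $i,l$ in the block, set
\[
w_{il}=\frac{\exp\imath_A(\tilde y_i,\tilde y_l')}{\theta b}
\]
if $\tilde x_i,\tilde x_l\in A$ and this number is at most $\zeta$. Otherwise set $w_{il}=0$.

Given the $i$th triple, the weights $w_{il}$ with $l\ne i$ are independent, lie in $[0,\zeta]$, and have mean at most $1/b$. Hence $\E(\sum_lw_{il}-1)_+\le\sqrt\zeta+\zeta$, and the same holds for columns. By a change of measure and \eqref{eq:infoA},
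\[
\E\sum_{i\ne l}w_{il}=(b-1)\,\theta\,P_A\big(e^{\imath_A}\le\theta b\zeta\big)\ge\theta b-o(b).
\]
For $i\ne l$ and given $\tilde x_i,\tilde x_l\in A$, weighting by $\exp\imath_A(\tilde y_i,\tilde y_l')$ turns the law of $(\tilde x_i,\tilde x_l)$ into that of $(\xi,\xi')$ in Lemma~\ref{lem:extremal} for the prior $\mu(\cdot\mid A)$. That lemma applies by \eqref{eq:infoA}, so
\begin{equation}\label{eq:blockloss}
\E\sum_{i,l}w_{il}|\tilde x_i-\tilde x_l|^2\le\theta b\,\E|\xi-\xi'|^2\le bp\,\Psi(r;v_1,v_2).
\end{equation}

The decoder can compute $w$ on the faithful rows and columns, and it sets the other entries to zero. It then scales down each row whose sum exceeds one so that the sum is one, and does the same for columns. The mass lost is at most twice the number of unfaithful indices plus twice the total excess over one of the original row and column sums. Averaged over $T$ as well, this is $o(b)$ in expectation.

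The resulting matrix is doubly substochastic, so it is a mixture of partial matchings. The decoder samples one. In expectation this leaves $o(b)$ rows in $A$ unmatched, and its cost is bounded by \eqref{eq:blockloss}.

\emph{Step 5: completion.} For a faithful pair, $|x_i-x_l|^2\le|\tilde x_i-\tilde x_l|^2+O(1)$. In expectation, $o(m)$ rows remain unmatched in all. The decoder matches them arbitrarily, at a cost of at most $K^2p$ each. Summing over blocks gives an expected cost of at most $mp(\Psi(r;v_1,v_2)+o(1))$. The logarithm of the list size is $O(m\gamma)=o(mp)$. Both bounds are uniform in the prior.
\end{proof}

\begin{lemma}[Lists for all designs]\label{lem:list}
Under Assumptions \ref{a:X}--\ref{a:scale}, for each fixed $\alpha\in(0,1]$ and all large $n$, some randomized rule maps $(Y_1,Y_2)$ to a nonempty list $\cL\subset\cP_n$ with $\log|\cL|\le\alpha^2np/2$ and
\[
\sup_{X,R,\Pi^*}\E\min_{\Pi\in\cL}L(\Pi)\le\Psi+o(\sigma^2).
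\]
\end{lemma}

\begin{proof}
Suppose first that $R$ is known. Let $Y=Y_1/\sigma$. Let $Y'$ be $Y_2R^{-1}/\sigma$ plus independent Gaussian rows with covariance $s^{-2}I_p-(RR^T)^{-1}\succeq0$. These are observations of $X/\sigma$ and $\Pi^*X/\sigma$ in isotropic noise with variances $1$ and $s^{-2}$.

Fix an integer $K\ge2$. For $u\in\{0,\dots,K-1\}$ let $\chi_u(x)=\lfloor(x-u)/K\rfloor$, applied entrywise. It assigns each row to a cube of side $K$. For real $x,y$,
\[
\sum_u|\chi_u(x)-\chi_u(y)|=\big|\lfloor x\rfloor-\lfloor y\rfloor\big|\le|x-y|+1 .
\]
So for some $u$, not depending on the noise, the integer array
\[
\big(\chi_u(Y)-\chi_u(X/\sigma),\ \ \chi_u(Y')-\chi_u(\Pi^*X/\sigma)\big)
\]
has expected entrywise $\ell_1$ norm at most $Cnp/K$. This norm is a sum of $2np$ independent, uniformly sub-Gaussian variables. It is therefore at most $2Cnp/K$, except with probability $e^{-c_Knp}$. The number of integer arrays with such a norm is $\exp(O(np(\log K)/K))$.

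Each choice of $u$ and of such an array is a guess of the cube of every row in both views. Discard a guess if some cube receives different numbers of rows from the two views. For each other guess, apply Lemma~\ref{lem:cube} in each cube, after translation, and form all combinations of the resulting lists. Let $\cL$ be the union over guesses, together with the identity. The lists for the correct guess show that
\[
\E\min_{\Pi\in\cL}L(\Pi)\le\sigma^2\big(\Psi(r;1,s^{-2})+\epsilon_p\big)+2e^{-c_Knp}=\Psi+o(\sigma^2).
\]

If $R$ is unknown, take the union of these lists over an $n^{-3a-2}$-net, in operator norm, of the admissible matrices. The net has $e^{O(p^2\log n)}=e^{o(np)}$ elements. Replacing $R$ by the nearest one does not change the function $L$. It changes the law of the data by at most $\sqrt{np}\,n^{-3a-2}/\sigma\le\sigma^2/n$ in total variation, so the bound persists. Finally,
\[
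\log|\cL|\le np\big(C(\log K)/K+o(1)\big),
\]
and we take $K$ large in terms of $\alpha$.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Suppose that Assumptions \ref{a:X}--\ref{a:scale} hold and $\sigma^2=O(1/r)$. Let $\alpha=\alpha_n\in(0,1]$ satisfy $r=O(\alpha)$. Uniformly over the parameters and over nonempty deterministic lists with $\log|\cL|\le\alpha^2np/2$, the rule \eqref{eq:select} satisfies
\[
\E L(\hat\Pi_{\cL})\le\big(1+C\sqrt\alpha+o(1)\big)\Big(\min_{\Pi\in\cL}L(\Pi)+\frac{2\alpha\sigma^2}{s}\Big).
\]
\end{lemma}

\begin{proof}
By relabeling, take $\Pi^*=I_n$. Let $\Pi_0$ minimize $L$ over $\cL$, and put $x=(2a+2)\log n$. The bounds below hold together with probability $1-Ce^{-x}$. The complementary event contributes $o(\alpha\sigma^2)$ to the risk.

We have
\[
\hat\Omega-R^TR=\frac\sigma n\big(R^TX^TZ_2+Z_2^TXR\big)+\sigma^2\Big(\frac{Z_2^TZ_2}{n}-I_p\Big).
\]
Its operator norm is at most $C(\sigma+\sigma^2)\sqrt{(p+x)/n}$. By \eqref{eq:scales} and $\sigma^2=O(1/r)$, this is $o(\sigma\sqrt r)$, and in particular $o(1)$. The inverse square root is Lipschitz in operator norm on the matrices $\succeq s^2I_p/2$. With the orthogonal matrix $Q_*=R(R^TR)^{-1/2}$, it follows that
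\[
\|\hat H\|\le1/s+o(1),\qquad R\hat H=Q_*+D,\qquad\|D\|=o(\sigma\sqrt r).
\]

Let $V_\Pi$ be the projector onto the span of the columns of $X$, $\Pi X$ and $\Pi^TX$. Let $V$ be the projector onto the column span of $Z_2$. Their ranks are at most $3p$ and $p$, and $p^2+x=o(\alpha^2np)$. Gaussian concentration and a union bound give, for all $\Pi\in\cL$ and $k=1,2$,
\begin{equation}\label{eq:proj}
\|V_\Pi Z_k\|_F\le C\alpha\sqrt{np},\qquad\|V\Pi Z_1\|_F\le(1+o(1))\alpha\sqrt{np}.
\end{equation}
We also have $\|V\Pi_0Z_1\|_F=o(\alpha\sqrt{np})$ and $\|Z_2\|_F\le(1+o(1))\sqrt{np}$.

For $g:M\mapsto\Pi MQ$ with $\Pi\in\cL$ and $Q\in\mathcal O(p)$, put $\Delta_g=gX-XQ_*$. The rule \eqref{eq:select} maximizes $\langle Y_2\hat H,gY_1\rangle$ over such $g$. Up to terms that do not depend on $g$, this objective equals
\[
-\tfrac12\|\Delta_g\|_F^2+\langle XD+\sigma Z_2\hat H-\sigma gZ_1,\ \Delta_g\rangle
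+\sigma\langle XD,gZ_1\rangle+\sigma^2\langle Z_2\hat H,gZ_1\rangle .
\]
The columns of $\Delta_g$, $\Pi^T\Delta_g$ and $\Pi^TXD$ lie in the range of $V_\Pi$. By \eqref{eq:proj}, the absolute value of the second term is at most $(C\sqrt\alpha+o(1))\,\sigma\sqrt{\alpha np}\,\|\Delta_g\|_F$, and the third term is $o(\alpha\sigma^2np)$. The absolute value of the fourth is at most
\[
\sigma^2\|\hat H\|\,\|Z_2\|_F\,\|V\Pi Z_1\|_F\le(1+o(1))\,\alpha\sigma^2np/s ,
\]
and it is $o(\alpha\sigma^2np)$ when $\Pi=\Pi_0$.

Compare the maximizer $\hat g$ with the map $g_0$ that uses $\Pi_0$ and satisfies $\|\Delta_{g_0}\|_F^2=npL(\Pi_0)$. Put $\hat L=\|\Delta_{\hat g}\|_F^2/(np)\ge L(\hat\Pi_{\cL})$ and $M_0=L(\Pi_0)+2\alpha\sigma^2/s$. The comparison gives
\[
\hat L-M_0\le\big(C\sqrt\alpha+o(1)\big)\sqrt{M_0}\,\big(\sqrt{\hat L}+\sqrt{M_0}\big).
\]
Dividing by $\sqrt{\hat L}+\sqrt{M_0}$ yields $\sqrt{\hat L}\le(1+C\sqrt\alpha+o(1))\sqrt{M_0}$, which proves the lemma.
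\end{proof}

\end{document}
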